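\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{The almost sure price of a slowly varying factor in tail index estimation under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu, Pan and Politis studied almost sure convergence of a censored tail index estimator for slowly varying functions with $xL'(x)/L(x)=O(\log^{-\kappa}x)$. We show that this exponent determines a sharp almost sure cost of adaptation. Suppose that the departure from a Pareto tail is bounded by $x^{-\rho}L(x)$, where $L$ satisfies their condition with $0\le\kappa\le1$. Then not knowing $L$ costs exactly a factor $(1+\sqrt{1-\kappa})^2$ in sample size. If $\rho$ is unknown too, the factor is the larger of this number and $2$, so knowing $\rho$ is worth nothing when $\kappa\le2\sqrt2-2$. Any estimator that merely has the right order for all such $L$ pays the factor $(1+\sqrt{1-\kappa})^2$ on every one of them. The results cover every proportion of censoring, including none.
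\end{abstract}

\section{Introduction and assumptions}
\subsection{Introduction}
The almost sure behaviour of Hill's estimator \cite{Hill} along a prescribed sequence of thresholds is classical; see \cite{DHM88} for strong consistency and \cite{DHM90} for laws of the iterated logarithm. Optimality has been studied one sample size at a time. Hall and Welsh \cite{HW} and Drees \cite{Drees98,Drees01} obtained minimax bounds when a bound on the departure from the Pareto law is known. When it is unknown, the threshold can be chosen by variants of Lepski's method \cite{Lepski}, as in \cite{DK,GS,LST}. Carpentier and Kim \cite{CK} and Boucheron and Thomas \cite{BT} found the adaptive rate in probability, up to constants, for bounds of power type.

For censored data, Hill's estimator was adapted in \cite{BGDF,EFG}, and \cite{BR} gives a recent general treatment. Zhang, Liu, Pan and Politis \cite{ZLPP} used thresholds $n^\beta$ and the condition $xL'(x)/L(x)=O(\log^{-\kappa}x)$ on the slowly varying factors. Given a lower bound on the tail indices, they proved the $L_p$ rate $\log^{-\kappa}n$, and almost sure convergence without a rate.

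We ask what the exponent $\kappa$ decides about the best \emph{almost sure} accuracy. Under their condition alone, the rate $\log^{-\kappa}n$ is a bias and can also be obtained almost surely (section \ref{Examples}). The question becomes a stochastic one when the departure from the Pareto law is at most $x^{-\rho}L(x)$ with $\rho>0$, and $L$ is an unknown function obeying their condition. One might expect a slowly varying nuisance to be free. We prove that it costs a factor $(1+\sqrt{1-\kappa})^2$ in sample size. For general slow variation the factor is $4$. We know of no earlier published lower bound on the almost sure error of arbitrary tail index estimators, even for complete data.

Several tools are borrowed. Our kernels are of the type found in \cite{CDM}, and our benchmark is a modulus of continuity as in \cite{Donoho,Drees01}. Combining confidence intervals in order of variance is in the spirit of \cite{Lepski,GN}. Iterated logarithm lower bounds for parametric problems are due to Farrell \cite{Farrell} and to Duchi and Haque \cite{DH}, and like the latter we accumulate the errors of successive tests. Asymptotics at a fixed nonparametric distribution are discussed in \cite{BLZ}. An expression of the form $(1+\sqrt{1-\kappa})^2$ also appears, from a balance of two kinds of error, in exact variable selection \cite{GJWY}. The new ingredients are an estimator that remembers where it has seen bias, and a distribution that is judged against two bounds at once.

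Section \ref{Basic} contains the assumptions, the estimator and the results. Upper bounds are proved in section \ref{Upper} and lower bounds in section \ref{Lower}. Examples follow in section \ref{Examples} and conclusions in section \ref{Conclusion}.

\subsection{Basic assumptions and main results}\label{Basic}
We observe $Z_m=\min(X_m,Y_m)$ and $\delta_m=\mathbf 1_{X_m\le Y_m}$, $m=1,2,\dots$. An estimator is a sequence $\ha_n$ of measurable functions of the first $n$ observations. Fix $\kappa\in[0,1]$. A positive $C^1$ function $L$ is called \emph{$\kappa$-slow} if $xL'(x)/L(x)=O(\log^{-\kappa}x)$. For $\kappa=0$ we require instead that $xL'(x)/L(x)\to0$.

\medskip
Assumption A1: $(X_m)$ and $(Y_m)$ are independent i.i.d.\ sequences with tail functions $P_K(x)=L_K(x)x^{-\alpha_K}$, $x\ge1$, $K=X,Y$. Here $L_K$ is positive and $C^1$, $L_K(1)=1$, $\alpha_X>0$ and $\alpha_Y\ge0$. The uncensored case $P_Y\equiv1$ is allowed.

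Assumption A2: $L_Y$ is $\kappa$-slow.
\medskip

We work on the logarithmic scale, with the notation of table \ref{Notation}. For $\rho>0$, let $\cA(\rho,\kappa)$ be the class of \emph{envelopes} $A(s)=e^{-\rho s}L(e^s)$, $s\ge0$, where $L$ is $\kappa$-slow.

\medskip
Assumption B (with envelope $A$): $|xL_X'(x)/L_X(x)|\le A(\log x)$ for all large $x$. Equivalently, $|h(s)-\alpha|\le A(s)$ for all large $s$.
\medskip

No bound on the tail indices is assumed known. We estimate $\alpha$. The error of $1/\ha_n$ as an estimator of $\gamma_X=1/\alpha$ is asymptotically $\gamma_X^2|\ha_n-\alpha|$.

\begin{table}[ht]
\centering
\caption{Frequently used notation}\label{Notation}
\begin{tabular}{ll}
\hline\hline
Notation & Meaning\\ \hline
$S_m$, $H(s)$ & $\log Z_m$ and its tail function $P_X(e^s)P_Y(e^s)$\\
$h(s)$ & hazard rate of $\log X$\\
$\alpha$, $\lambda$, $\theta$ & $\alpha_X$,\ \ $\alpha_X+\alpha_Y$,\ \ $\lambda/(\lambda+2\rho)$\\
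$m_j$ & $\int_0^\infty(1-e^{-\rho u})^je^{-\lambda u}du$; note that $m_2/m_1=1-\theta$\\
$\ell=\ell_k$, $n_k$, $k^+$ & $\log k$,\ \ $\lceil e^{k/\ell}\rceil$,\ \ $k+\lceil\ell^2\rceil$, for stages $k\ge3$\\
$C$ & a positive constant that may change from line to line\\
\hline\hline
\end{tabular}
\end{table}

\begin{definition}[Benchmark]
Let $r_n=r_n(A)$ be the positive solution of
\begin{equation}\label{rate}
n\int_0^\infty(r_n-A(s))_+^2H(s)\,ds=2\alpha\log\log n .
\end{equation}
For a given $P_Y$, an estimator \emph{has constant $c$ on $A$} if, for every $P_X$ satisfying A1 and B with envelope $A$,
\[
\limsup_{n\to\infty}\frac{|\ha_n-\alpha|}{r_{n/c^2}}\le1\quad\text{a.s.}
\]
It is \emph{rate-adaptive} on a class of envelopes if $\ha_n-\alpha=O(r_n(A))$ a.s.\ for every $A$ in the class and every such $P_X$.
\end{definition}

Thus $c^2$ is a loss in sample size. We shall see that $r_{n/c^2}\sim c^{1-\theta}r_n$.

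\begin{definition}[Cells]
A \emph{cell} of stage $k$ is an integer $i\in[k/\ell,k\ell]$. Its threshold is $t=i/\ell$, so that $e^t\approx n_k^{\beta}$ with $\beta=i/k$. Let $N=\#\{m\le n_k:S_m>t\}$. The cell is \emph{active} if $N\ge k$. For an active cell put $\widehat\rho=(\log N)/(2t)$, $\varrho=\lceil\ell\widehat\rho\rceil/\ell$ and $\varphi(s)=(1-e^{-\varrho(s-t)})_+$. With sums over $m\le n_k$, define
\[
U=\sum\delta_m\varphi(S_m),\qquad V=\sum\int_0^{S_m}\varphi,\qquad W=\sum\delta_m\varphi^2(S_m),
\]
and $\ha_{k,i}=U/V$, $\hs_{k,i}=\sqrt W/V$. We use the convention $0/0=0$.
\end{definition}

If $\varphi$ is replaced by $\mathbf 1_{s>t}$, then $V/U$ is the untruncated statistic of \cite{ZLPP}.

\begin{definition}[Sweep and pilot]
To \emph{sweep} a number through a list of cells with half-widths $w_i$, visit the cells in increasing order, and at each cell move the number to the nearest point of $[\ha_{k,i}-w_i,\ha_{k,i}+w_i]$. The \emph{pilot} $\widetilde\alpha_k$ is the result of sweeping $0$ through all active cells with half-widths $3\sqrt\ell\,\hs_{k,i}$.
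\end{definition}

\begin{definition}[The estimator]\label{Est}
If $\rho$ is known, put $c=1+\sqrt{1-\kappa}$ and $M_k=k^{1-\kappa}\ell^4$, and call an active cell \emph{eligible} if $|\widehat\rho-\rho|\le k^{-\kappa}\ell^3$. If $\rho$ is unknown, put $c=\max\{\sqrt2,1+\sqrt{1-\kappa}\}$ and $M_k=k\ell$, and call every active cell eligible.

Let $\ha^+_{k,i}$ be $U/V$ recomputed, with the same $\varphi$, from $n_{k^+}$ observations. An active cell is \emph{flagged} if
\[
|\ha^+_{k,i}-\widetilde\alpha_{k^+}|>B_{k,i}:=c\sqrt{2\ell}\,\hs_{k,i}\,(U/W-1).
\]
Let $f_k$ be the largest flagged cell, or $0$ if there is none. The \emph{starting cell} is
\[
i_k^0=\Big\lfloor\max\Big\{\frac k\ell+1,\ \max_{j\ge k/2,\ j^+\le k}\Big(\frac kjf_j-(k-j)k^{-\kappa}\ell^3\Big)\Big\}\Big\rfloor .
\]
For $n_k\le n<n_{k+1}$, let $\ha_n$ be the result of sweeping $\ha_{k,i^0_k}$ through the eligible cells $i>i_k^0$ with
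\begin{equation}\label{width}
w_i=\hs_{k,i}\sqrt{2\log\big(k\ell^6\min\{i-i_k^0,M_k\}\big)} .
\end{equation}
If $i_k^0$ is not an active cell, or $n<n_3$, put $\ha_n=0$.
\end{definition}

In the following theorems $P_Y$ is any censoring law allowed by A1 and A2. The estimators in the upper bounds do not use $P_Y$, and the lower bounds hold even if it is known. The first theorem justifies the benchmark. The next two are the main results.

\begin{theorem}\label{ThBench}
For each $A\in\cA(\rho,\kappa)$ there is an estimator, depending on $A$, with constant $1$ on $A$. No estimator has a smaller constant on $A$.
\end{theorem}

\begin{theorem}\label{ThUp}
If $\rho$ is known, the estimator of definition \ref{Est} has constant $1+\sqrt{1-\kappa}$ on every $A\in\cA(\rho,\kappa)$. If $\rho$ is unknown, it has constant $\max\{\sqrt2,1+\sqrt{1-\kappa}\}$ on every $A\in\bigcup_{\rho>0}\cA(\rho,\kappa)$.
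\end{theorem}

\begin{theorem}\label{ThLow}
Suppose that an estimator is rate-adaptive on $\cA(\rho,\kappa)$.

(i) There is no $A\in\cA(\rho,\kappa)$ on which it has a constant $c<1+\sqrt{1-\kappa}$.

(ii) If $c<\sqrt2$, every open interval in $(0,\rho)$ contains a $\rho'$ such that the estimator does not have constant $c$ on $e^{-\rho's}$.
\end{theorem}

So both constants in theorem \ref{ThUp} are optimal. Part (i) also says that the cost cannot be shifted onto unusual envelopes: it must be paid even on $e^{-\rho s}$. In particular, for known $\rho$, no estimator is optimal for two values of $\kappa$.

The constant can be explained informally. Up to $n$ there are about $\log n$ nearly independent sample sizes. A distribution can show bias at one in every $\log^\kappa n$ of them, while a $\kappa$-slow envelope has time to dip in between. The estimator must ignore the noise at all the quiet sample sizes, which takes a margin of $\sqrt{2\log\log n}$ standard deviations. It must also notice each of the $\log^{1-\kappa}n$ appearances of bias, which takes a further $\sqrt{2(1-\kappa)\log\log n}$.

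Finally, the two modes of convergence studied in \cite{ZLPP} compete with each other. This is a fixed-distribution form of the phenomenon in \cite{Lepski,BL}.

\begin{theorem}\label{ThLp}
If an estimator has a finite constant on $e^{-\rho s}$, then there is a $P_X$, exactly Pareto beyond some point, for which $\|\ha_n-\alpha\|_p\ge n^{-\rho/(\lambda+2\rho)-o(1)}$ for all $p\ge1$.
\end{theorem}

\section{Almost sure convergence rate of the estimator}\label{Upper}
We begin with five lemmas. The first is deterministic.

\begin{lemma}\label{Sweep}
Let $y$ be the result of sweeping $y_0$ through a list, and put $d_i=|\ha_{k,i}-\alpha|-w_i$. Then $|y-\alpha|\le\max\{|y_0-\alpha|,\max_id_i\}$. For every $j$ in the list, we also have
\[
|y-\alpha|\le\max\Big\{|\ha_{k,j}-\alpha|+w_j,\ \max_{i>j}d_i\Big\}.
\]
\end{lemma}
\begin{proof}
A step can increase the distance to $\alpha$ only by ending at the point of the interval nearest to $\alpha$, and the distance is then $d_i$. After step $j$ the number lies in the $j$th interval.
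\end{proof}

For the kernel $\varphi$ with parameters $(t,\varrho)$ put
\[
\mu_j=\int\varphi^jH,\qquad b(t,\varrho)=\mu_1^{-1}\int\varphi\,(h-\alpha)H .
\]
Call $(t,\varrho)$ \emph{regular} at stage $k$ if $t$ is the threshold of a cell, $n_kH(t)\ge k/2$, and $\varrho\in\ell^{-1}\mathbb N\cap(0,\ell]$. These pairs are not random, and there are at most $\ell^2$ of them per cell.

\begin{lemma}\label{Conc}
Suppose A1, A2 and $h(s)-\alpha=O(s^{-\epsilon})$ for some $\epsilon>0$. There are events $\Omega_k$ with $\sum\PP(\Omega_k^c)<\infty$ such that the following hold for large $k$. They hold uniformly over regular pairs, with the statistics computed from $n\in\{n_k,n_{k^+}\}$ observations.

(a) On $\Omega_k$, every active cell has a regular pair, and the ratios $N/(nH(t))$, $U/(n\alpha\mu_1)$, $V/(n\mu_1)$, $W/(n\alpha\mu_2)$ are $1+o(1/\ell)$.

(b) For $0\le y\le5\ell$, $\PP\big(\Omega_k,\ |U/V-\alpha-b|>\sqrt{2yW}/V\big)\le3e^{-y}$.
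\end{lemma}
\begin{proof}
All thresholds satisfy $t\ge k/\ell^2$. Hence $|h-\alpha|\le k^{-\epsilon/2}$ on $[t,\infty)$, and
\begin{equation}\label{Hbound}
e^{-2\lambda u}\le H(t+u)/H(t)\le e^{-\lambda u/2},\qquad u\ge0 .
\end{equation}
It follows that $H(t)/(C\ell^2)\le\mu_2\le\mu_1\le CH(t)$. If $F$ is a function of one observation with $|F|\le C(1+S-t)\mathbf 1_{S>t}$, then (\ref{Hbound}) and Taylor's formula give, for small $|z|$,
\begin{equation}\label{mgf}
\log\EE e^{z(F-\EE F)}\le z^2\EE F^2/2+C|z|^3H(t).
\end{equation}
So a sum of $n$ copies of $F$ deviates from its mean by more than $nH(t)k^{-1/3}$ with probability at most $2\exp(-k^{1/3}/C)$. We have $\EE\,\delta\varphi^j(S)=\int\varphi^jhH$ and $\EE\int_0^S\varphi=\mu_1$. A cell with $n_kH(t)<k/2$ is active with probability at most $e^{-k/C}$, and an active cell has $\varrho\le\ell$ because $N\le n_k$. A union bound proves (a).

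For (b), take $F=\delta\varphi(S)-(\alpha+b)\int_0^S\varphi$, which has mean zero. The compensated variable $\delta\varphi(S)-\int_0^S\varphi h$ has second moment $\int\varphi^2hH$, and it differs from $F$ by at most $2k^{-\epsilon/2}(S-t)_+$. Thus $\EE F^2=\alpha\mu_2(1+o(1/\ell))$. The event in (b) therefore implies $|\sum F_m|>(1-o(1/\ell))\sqrt{2yn\EE F^2}$. Apply Chernoff's bound with $|z|=\sqrt{2y/(n\EE F^2)}$. The cubic term of (\ref{mgf}) contributes $O(\ell^{9/2}k^{-1/2})$, so the probability is at most $2e^{-y+o(1)}$.
\end{proof}

Write $b_{k,i}$ for the value of $b$ at an active cell, and $e_{k,i}=|\ha_{k,i}-\alpha-b_{k,i}|$. Take $y=9\ell/2$ in lemma \ref{Conc} and note that $n_{k^+}/n_k\to\infty$. By the Borel--Cantelli lemma, almost surely, for large $k$ and uniformly over active cells,
\begin{equation}\label{crude}
e_{k,i}\le3\sqrt\ell\,\hs_{k,i},\qquad \ha^+_{k,i}-\alpha-b_{k,i}=o(\sqrt\ell\,\hs_{k,i}).
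\end{equation}

For the rest of this section assume A1, A2 and B with $A\in\cA(\rho,\kappa)$. Put $\Phi(t)=\int_t^\infty(A(t)-A(s))^2H(s)\,ds$. For large $t$ this is the integral in (\ref{rate}) at level $A(t)$. For large $k$, define real numbers $t_k,R_k,i_k$ by
\begin{equation}\label{oracle}
e^{k/\ell}\Phi(t_k)=2\alpha c^2\ell,\qquad R_k=A(t_k),\qquad i_k=\ell t_k .
\end{equation}
The next lemma shows that the ideal exponent $i_k/k$ moves at a speed set by $\kappa$.

\begin{lemma}\label{Drift}
We have $t_k\sim k/((\lambda+2\rho)\ell)$, $n_kR_k^2m_2H(t_k)\sim2\alpha c^2\ell$ and $R_{k^+}=o(R_k)$. Uniformly for $n_k\le n<n_{k+1}$, $R_k\sim r_{n/c^2}\sim c^{1-\theta}r_n$. Moreover,
\begin{equation}\label{drift}
|i_k-ki_j/j|\le C(k-j)k^{-\kappa}\ell^2,\qquad k/2\le j\le k .
\end{equation}
\end{lemma}
\begin{proof}
Let $\epsilon_t=t^{-\kappa}$ if $\kappa>0$, and let $\epsilon_t\to0$ slowly enough if $\kappa=0$. Uniformly in $u\ge0$,
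\[
A(t+u)/A(t)=e^{-\rho u+O(u\epsilon_t)},\qquad H(t+u)/H(t)=e^{-\lambda u+O(u\epsilon_t)} .
\]
Hence $\Phi=A^2H\,(m_2+O(\epsilon_t))$ and $\Phi'=-2\rho A^2H\,(m_1+O(\epsilon_t))$, so that
\[
-(\log\Phi)'(t)=\lambda+2\rho+O(\epsilon_t).
\]
This gives all claims except (\ref{drift}), because $(\log A)'\to-\rho$, $n_{k+1}\sim n_k$ and $\log\log n_k\sim\ell$.

Now treat $k$ as a real variable and put $v=k/\ell$. Integrating the last display and differentiating (\ref{oracle}) give, respectively,
\[
(\lambda+2\rho)t_k=v\,(1+O(v^{-\kappa}\ell)),\qquad(\lambda+2\rho)t_k'=v'(1+O(v^{-\kappa})).
\]
So $i_k/k=t_k/v$ has derivative $O(v'v^{-1-\kappa}\ell)=O(k^{-1-\kappa}\ell^2)$. This proves (\ref{drift}).
\end{proof}

The \emph{position} of a cell is $x=t-t_k=(i-i_k)/\ell$. By B, for large $k$,
\begin{equation}\label{above}
|b_{k,i}|\le R_k\quad\text{whenever }x\ge0 .
\end{equation}
Define the nonrandom function $\bar b_k(x)=|b(t_k+x,\rho)|/R_k$.

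\begin{lemma}\label{Local}
Fix $D>0$. On $[-D,D]$ the functions $\bar b_k$, $k$ large, are uniformly Lipschitz and satisfy $\bar b_k(x)\le\theta e^{-\rho x}+o(1)$. Almost surely, for large $k$, all cells with $|x|\le D$ are eligible, and uniformly over them $\varrho\to\rho$ and
\begin{gather*}
c\sqrt{2\ell}\,\hs_{k,i}/R_k=(1-\theta)e^{\lambda x/2}+o(1),\qquad B_{k,i}/R_k=\theta e^{\lambda x/2}+o(1),\\
|b_{k,i}|/R_k=\bar b_k(x)+o(1).
\end{gather*}
On $\Omega_k$, the eligible cells belong to a nonrandom set of at most $CM_k$ cells.
\end{lemma}
\begin{proof}
For $|x|\le D$ and $\varrho\in[\rho/2,2\rho]$, the kernel is Lipschitz in $(t,\varrho)$ in the supremum norm. On its support $|h-\alpha|\le CR_k$, and $\mu_1\asymp\int_{t_k-D}^\infty H$. So $b(t,\varrho)/R_k$ is uniformly Lipschitz in $(t,\varrho)$. Replacing $|h-\alpha|$ by $A$ gives $\bar b_k(x)\le e^{-\rho x}(m_1-m_2)/m_1+o(1)$.

By lemma \ref{Drift}, these cells have $n_kH(t)\asymp\ell/R_k^2$, which is much larger than $k$. So on $\Omega_k$ they are active, and $\log N=-2\log A(t)+O(\log\ell)$. Hence $\widehat\rho\to\rho$ and $\widehat\rho-\rho=O(k^{-\kappa}\ell^2)$, so they are eligible. The three expansions follow from lemmas \ref{Conc}(a) and \ref{Drift} and from $\mu_j\sim m_jH(t_k)e^{-\lambda x}$.

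The last claim is trivial if $\rho$ is unknown. If $\rho$ is known, use $\log N=k/\ell-\lambda t+O(k^{1-\kappa}\ell)$, which holds for active cells on $\Omega_k$. Since $t\le k$, an eligible cell has $|k/\ell-(\lambda+2\rho)t|\le Ck^{1-\kappa}\ell^3$. At most $CM_k$ cells satisfy this.
\end{proof}

\begin{lemma}\label{Flags}
Fix $\eta,D>0$. Almost surely, for large $k$, no cell with $x\ge\eta$ is flagged, and every cell with $|x|\le D$ and $\bar b_k(x)\ge(1+\eta)\theta e^{\lambda x/2}$ is flagged. The starting cell is eventually active, and its position $x_k^0$ satisfies $\limsup x_k^0\le0$.
\end{lemma}
\begin{proof}
Lemma \ref{Sweep} with $j=\lceil i_k\rceil$, together with (\ref{crude}), (\ref{above}) and lemma \ref{Local}, gives $\widetilde\alpha_k-\alpha=O(R_k)$. Therefore
\[
|\ha^+_{k,i}-\widetilde\alpha_{k^+}|=|b_{k,i}|+o(\sqrt\ell\,\hs_{k,i})+o(R_k).
\]
For $x$ in a bounded set, both claims about flags now follow from lemma \ref{Local}.

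Consider any active cell with $x\ge0$. Since $\widehat\rho$ decreases with $i$, it has $\varrho\le2\rho$. By (\ref{Hbound}), $\mu_2\le\mu_1\le C\varrho H(t)$ and $\mu_1-\mu_2\ge\varrho H(t)/C$. So $B_{k,i}\ge\sqrt\ell\,\hs_{k,i}/C$. The Cauchy--Schwarz inequality gives $\mu_1^2\le C\mu_2H(t)$, whence
\[
\ell\,\hs_{k,i}^2\ge\ell/(Cn_kH(t))\ge R_k^2e^{\lambda x/2}/C .
\]
In view of (\ref{above}), no cell is flagged once $x$ exceeds a suitable constant.

Thus $f_j\le i_j+o(\ell_j)$, and (\ref{drift}) gives $i_k^0\le i_k+o(\ell)$. All cells with $x\le1$ are active, because $N$ is monotone in $i$.
\end{proof}

\begin{proof}[Proof of theorem \ref{ThUp}]
Fix $D\ge1$ with $e^{\lambda D/2}\ge3$, and fix $\eta\in(0,1)$. By lemma \ref{Drift} it suffices to show that, almost surely, the error at stage $k$ is at most $(1+C\eta+o(1))R_k$, with $C$ independent of $\eta$.

\emph{Step 1: noise.} Almost surely, for large $k$,
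\begin{align}
e_{k,i}&\le\hs_{k,i}\sqrt{2\log(k\ell^6)}&&\text{if }|x|\le D+1,\label{N1}\\
e_{k,i}&\le w_i&&\text{if $i>i_k^0$ is eligible and }x\ge-D-1.\label{N2}
\end{align}
Indeed, (\ref{N1}) concerns $O(\ell^3)$ regular pairs. By lemma \ref{Conc}(b) it fails on $\Omega_k$ with probability $O(k^{-1}\ell^{-3})$, which is summable. It implies (\ref{N2}) for $x\le1$. For $x>1$, lemma \ref{Flags} gives $i-i_k^0\ge i-\lfloor i_k+\ell\rfloor\ge1$, a nonrandom lower bound. Put this bound in (\ref{width}) and sum over the nonrandom set of lemma \ref{Local}. The failure probability is at most
\[
\frac{3\ell^2}{k\ell^6}\sum_i\Big(\frac1{i-\lfloor i_k+\ell\rfloor}+\frac1{M_k}\Big)=O(k^{-1}\ell^{-3}).
\]
This proves (\ref{N2}). In lemma \ref{Sweep} we therefore have $d_i\le|b_{k,i}|$ for all listed cells with $x\ge-D-1$.

\emph{Step 2: stages without unexpected bias.} Call $k$ \emph{rough} if $\bar b_k(x)\ge(1+\eta)\theta e^{\lambda x/2}$ for some $x\in[-D,1]$, and let $x_k$ be the largest such $x$. This notion is not random. By lemma \ref{Local}, $x_k<0$ for large $k$. Put $\xi_k=x_k-\eta$ if $k$ is rough, and $\xi_k=-D$ otherwise. The Lipschitz property gives
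\[
\bar b_k(x)\le\theta e^{\lambda x/2}+C\eta,\qquad\xi_k\le x\le1 .
\]
With (\ref{above}), this shows that $|b_{k,i}|\le(1+C\eta+o(1))R_k$ for all active cells with $x\ge\xi_k$.

Suppose $x_k^0\ge\xi_k$. By (\ref{N1}) and lemma \ref{Local}, the starting value has error at most
\[
\Big(\big(\theta+(1-\theta)/c\big)e^{\lambda x_k^0/2}+C\eta+o(1)\Big)R_k\le(1+C\eta+o(1))R_k .
\]
The first bound of lemma \ref{Sweep} settles this case.

Suppose $k$ is not rough and $x_k^0<-D$. The first cell $i$ with $x\ge-D$ is then in the list. It has $|b_{k,i}|\le(2\theta e^{-\lambda D/2}+o(1))R_k$ and $e_{k,i}+w_i\le(1+\sqrt2+o(1))\sqrt{2\ell}\,\hs_{k,i}$. The sum of these is at most $(3e^{-\lambda D/2}+o(1))R_k$, so the second bound of lemma \ref{Sweep} settles this case.

It remains to treat the rough stages with $x_k^0<x_k-\eta$.

\emph{Step 3: the remaining stages are rare.} If $j$ is large and rough, lemma \ref{Flags} with $\eta/2$ in place of $\eta$ gives $f_j\ge i_j+\ell_jx_j-1$. If also $j\ge k/2$ and $j^+\le k$, then (\ref{drift}) yields
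\begin{equation}\label{memory}
i_k^0\ge i_k+(k/j)\ell_jx_j-3-2(k-j)k^{-\kappa}\ell^3 .
\end{equation}
When $k-j\le k^\kappa\ell^{-3}$, this says that $x_k^0\ge x_j-o(1)$. Call a rough stage $k$ a \emph{surprise} if there is no rough $j$ with
\[
j^+\le k,\qquad k-j\le k^\kappa\ell^{-3},\qquad x_j\ge x_k-\eta/2 .
\]
The set of surprises is not random, and it contains all large remaining stages.

For rough $k$, let $G_k=k-j$, where $j$ is the largest rough stage with $j^+\le k$. Put $G_k=k$ if there is no such stage. Let $\Gamma_k=\max\{G_k,k^\kappa\}$. We claim that
\begin{equation}\label{count}
\sum_{\text{surprises }k\in[J,2J]}\Gamma_k=O(J\log^5J).
\end{equation}
Cut $[J,2J]$ into $O(J^{1-\kappa}\log^3J)$ intervals of length at most $J^\kappa/\log^3(2J)$, and cut $[-D,0]$ into intervals of length at most $\eta/2$. If two surprises $j<k$ lie in one interval and $x_j,x_k$ lie in one interval, then $k<j^+$. So there are $O(J^{1-\kappa}\log^5J)$ surprises in $[J,2J]$, which bounds the sum of $k^\kappa$. Next, if $j<k$ are rough and $(j-G_j,j]$ meets $(k-G_k,k]$, then again $k<j^+$. So these intervals cover each point of $(0,2J]$ only $O(\log^2J)$ times, and $\sum G_k=O(J\log^2J)$. This proves (\ref{count}).

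\emph{Step 4: the error at a remaining stage.} By (\ref{count}), $\sum\Gamma_k/(k\ell^7)$ converges when taken over the surprises. Let $i=\lceil i_k\rceil$. By lemma \ref{Conc}(b), almost surely, at all large surprises,
\[
e_{k,i}\le\hs_{k,i}\sqrt{2\log(k\ell^9/\Gamma_k)} .
\]
At a remaining stage $x_k^0<0$, so $i$ is in the list. Write $\Gamma_k=k^z$, where $\kappa\le z\le1$. If $G_k\le k/2$, then (\ref{memory}) gives $i-i_k^0\le Ck^{z-\kappa}\ell^3$, and hence
\[
\frac{e_{k,i}+w_i}{\sqrt{2\ell}\,\hs_{k,i}}\le\sqrt{1-z}+\sqrt{1+z-\kappa}+o(1)\le\sqrt{1-\kappa}+1+o(1).
\]
The last step holds because the sum of the two roots decreases on $[\kappa,1]$. If $G_k>k/2$, then $z=1-o(1)$, and we use $M_k$ in (\ref{width}). The same ratio is then at most $\sqrt{2-\kappa}+o(1)$ for known $\rho$, and $\sqrt2+o(1)$ for unknown $\rho$. In every case it is at most $c+o(1)$. By lemma \ref{Local},
\[
|b_{k,i}|+e_{k,i}+w_i\le(\theta+1-\theta+o(1))R_k .
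\]
Lemma \ref{Sweep} and (\ref{above}) complete the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in theorem \ref{ThBench}]
Take $c=1$ in (\ref{oracle}). At stage $k$, use $\ha_{k,i}$ for the first active cell with $A(t)^2W\le2\ell\,\ha_{k,i}^2$, and use $0$ if there is none. By lemmas \ref{Conc}--\ref{Local}, the ratio of the two sides is $e^{-(\lambda+2\rho)x}+o(1)$ for bounded $x$. For all $x\le0$ we have $\varrho\ge\rho-o(1)$, so $\mu_2\ge(m_2-o(1))H(t)$. Since $A^2H$ is eventually decreasing, the ratio eventually exceeds $1$ for all $x\le-\eta$, whatever $\eta>0$. So the selected position tends to $0$. By (\ref{N1}) and lemma \ref{Local}, the error is at most $(1+o(1))R_k$.
\end{proof}

\section{Almost sure and $L_p$ lower bounds}\label{Lower}
Fix $P_Y$ and an estimator. A continuous positive hazard $h$ with a limit $\alpha(h)>0$ determines a law satisfying A1. We write $\PP_h$ and $H_h$ for the corresponding objects.

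Fix $\rho_0>0$ and $0<c<c_1$, and put $\lambda_0=1+\alpha_Y$. Let $\chi(u)=0$ for $u<0$, and $\chi(u)=1-e^{-\rho_0u}\min\{1,(T-u)_+\}$ for $u\ge0$. We choose $v>0$, $\eta\in(0,1/4)$, $T\ge1$ and $0<\zeta<\min\{1,\rho_0\}/4$ such that $(1-2\eta)e^{\zeta T}<1-\eta$ and
\begin{align}
\frac v{1-\zeta}\int_0^\infty\chi^2(u)e^{-(\lambda_0-2\zeta)u}du&<2c_1^2,\label{C1}\\
\frac v{1+\zeta}\int_0^\infty\big(1-4\eta-e^{-(\rho_0-\zeta)u}\big)_+^2e^{-(\lambda_0+2\zeta)u}du&>2c^2.\label{C2}
\end{align}
To do so, define $v$ by $v\int_0^\infty(1-e^{-\rho_0u})^2e^{-\lambda_0u}du=c^2+c_1^2$. Then take $\eta$ and $1/T$ small, and finally take $\zeta$ small.

A \emph{base} is an eventually constant hazard $h$ with $\sup|h-1|<\zeta$. Given a base and a large scale $J$, put $\Delta=\log^2J$. A \emph{site} is a pair $(t,a)$ with $t\in[J,2J]$ and $|\log a+\rho_0t|\le\zeta t$. Its \emph{bump} and its \emph{date} are
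\[
g(s)=(1-2\eta)\,a\,\chi(s-t),\qquad n=\Big\lceil\frac{v\log t}{a^2H_h(t)}\Big\rceil .
\]
Note that $\log\log n\sim\log J$. A hazard $h'$ is \emph{close} to $h$ if $\sup|h'-h|\le J^{-2}$. Adding $O(J)$ bumps, with coefficients in $[-1,1]$, gives a close hazard. For close hazards, uniformly in $t\in[J,2J]$ and $u\ge0$ as $J\to\infty$,
\begin{equation}\label{close}
H_{h'}(t)\sim H_h(t),\qquad e^{-(\lambda_0+2\zeta)u}\le\frac{H_{h'}(t+u)}{H_{h'}(t)}\le e^{-(\lambda_0-2\zeta)u}.
\end{equation}

\begin{lemma}\label{Needle}
Fix a base $h$ and $\tau\in[-1,1]\setminus\{0\}$. For all large $J$, the following hold for every close hazard $h'$.

(a) Take $N$ sites with bumps $g_i$ and dates $n_i$. Suppose that any two have $|t_i-t_j|\ge\Delta$, or else $t_i=t_j$ and $|\log(a_i/a_j)|\ge\Delta$. Let $F_i$ be events determined by the first $n_i$ observations. If $\PP_{h'+\tau g_i}(F_i)\ge1/2$ for all $i$, then
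\[
\PP_{h'}\Big(\bigcup_iF_i\Big)\ge\tfrac1{44}\min\{1,NJ^{-\tau^2c_1^2}\}.
\]

(b) Let $(t,a)$ be a site with date $n$, and let $f$ be continuous, vanish on $[0,t]$ and satisfy $|f|\le2a$. The total variation distance between the laws of $\nu$ observations under $h'$ and under $h'+f$ is at most $C\sqrt{(\nu/n)\log J}$.
\end{lemma}
\begin{proof}
For $f$ as in (b), the likelihood ratio of one observation is
\[
l=(1+f(S)/h'(S))^\delta\exp\Big(-\int_0^Sf\Big).
\]
Both $|\log l|$ and $|l-1|$ are at most $Ca(1+S-t)e^{2a(S-t)}\mathbf 1_{S>t}$. By (\ref{close}), their second moments are at most $Ca^2H_h(t)\le Cn^{-1}\log J$ under both hazards. Subadditivity of the squared Hellinger distance gives (b).

For (a), let $l_i$ correspond to $f=\tau g_i$, and let $\Lambda_i$ be the product of $l_i$ over the first $n_i$ observations. Put $\mathbf Q_i=\Lambda_i\cdot\PP_{h'}$. The mean of $\log\Lambda_i$ under $\mathbf Q_i$ is
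\[
n_i\int\big[(h'+f)\log(1+f/h')-f\big]H_{h'+f}=\big(\tfrac12+o(1)\big)n_i\int\frac{f^2}{h'}H_{h'+f}.
\]
By (\ref{C1}) and (\ref{close}), this is at most $(\tau^2c_1^2-\epsilon)\log J$ for a fixed $\epsilon>0$. The variance is $O(\log J)$. Hence $\mathbf Q_i(\Lambda_i>J^{\tau^2c_1^2})=o(1)$.

For $i\ne j$, we have $\EE_{h'}\Lambda_i\Lambda_j=(1+\EE_{h'}(l_i-1)(l_j-1))^{\min(n_i,n_j)}$. If $t_i\le t_j$, the inner expectation is at most $Ca_ia_j(1+t_j-t_i)H_h(t_j)$. Its product with $\min(n_i,n_j)$ is therefore at most
\[
C(\log J)(1+t_j-t_i)\Big(\frac{H_h(t_j)}{H_h(t_i)}\min\Big\{\frac{n_i}{n_j},\frac{n_j}{n_i}\Big\}\Big)^{1/2}=o(1),
\]
by the separation of the sites. So $\Lambda_j$ has mean at most $1+o(1)$ under $\mathbf Q_i$.

Put $\bar\Lambda=N^{-1}\sum\Lambda_j$ and $y=10+J^{\tau^2c_1^2}/N$. Markov's inequality gives $\mathbf Q_i(\bar\Lambda>y)\le1/10+o(1)$. The event $\{\bar\Lambda\le y\}\cap\bigcup F_j$ thus has probability at least $1/4$ under each $\mathbf Q_i$, and hence under their average $\bar\Lambda\cdot\PP_{h'}$. Its $\PP_{h'}$-probability is at least $1/(4y)$.
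\end{proof}

We now explain how a single distribution is assembled. A \emph{block} is a sum of signed bumps at one scale, whose locations $t$ are at least $\Delta$ apart. Start from $h^{(0)}\equiv1$. Obtain the base $h^{(m)}$ by adding to the base $h^{(m-1)}$ a block of scale $J_m$, and let $h^\infty=\lim h^{(m)}$. We always let the scales grow so fast that $J_{m+1}\ge4J_m$, and that $\PP_{h^\infty}$ and $\PP_{h^{(m)}}$ differ by at most $2^{-m}$ on events determined by the last date of scale $J_m$. This is possible because the two hazards agree on $[0,J_{m+1}]$.

Consider a site $(t,a)$ used in this construction, with date $n$. Let $\alpha_*$ be the limit of the hazard made of all bumps up to and including this one. A \emph{miss} at the site is the event $|\ha_n-\alpha_*|\ge(1-3\eta)a$.

\begin{lemma}\label{Glue}
Let $A$ be an envelope with $|(\log A)'+\rho_0|\le\zeta$ eventually. Suppose $a/A(t)\to1$ along the sites used. Then $h^\infty$ satisfies B with envelope $A$. If infinitely many misses occur with positive $\PP_{h^\infty}$-probability, the estimator does not have constant $c$ on $A$.
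\end{lemma}
\begin{proof}
Summing over the sites used, we have
\[
|h^\infty(s)-\alpha(h^\infty)|\le(1-2\eta)\sum_{t+T>s}a\min\{1,e^{-\rho_0(s-t)}\}.
\]
For large $s$ the first term is at most $(1-\eta)A(s)$, because $(1-2\eta)e^{\zeta T}<1-\eta$. The others add up to $o(A(s))$, because the gaps tend to infinity and $A$ decays exponentially. This proves B. In the same way, $\alpha(h^\infty)-\alpha_*=o(a)$.

By (\ref{rate}), (\ref{C2}) and (\ref{close}), $r_{n/c^2}\le(1-4\eta)a$ at all but finitely many sites used. A miss therefore makes the normalized error at least $(1-3\eta)/(1-4\eta)-o(1)$.
\end{proof}

The next lemma finds a bad block by a random choice. Let $A\in\cA(\rho_0,\kappa)$ and let $h$ be a base. Take $Q$ consecutive groups of sites $(t,A(t))$, with all locations at least $\Delta$ apart. Independently in each group, pick one site and a sign according to some distribution. Let $h_q$ be $h$ plus the signed bumps picked in the first $q$ groups. Let $\nu_q$ be the last date of group $q$, with $\nu_0=0$. Let $E_q$ be an event determined by the first $q$ picks and the first $\nu_q$ observations.

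\begin{lemma}\label{Block}
Suppose that, whatever the first $q-1$ picks and the first $\nu_{q-1}$ observations, $E_q$ has probability at least $p$ when the $q$th pick is random and the later observations are drawn from $h_q$. If $Qp\to\infty$ as $J\to\infty$, then the picks can be fixed so that $\PP_{h_Q}(\bigcup E_q)\to1$.
\end{lemma}
\begin{proof}
Draw the observations with indices in $(\nu_{q-1},\nu_q]$ from $h_q$, for each $q$. Then $\bigcup E_q$ has probability at least $1-(1-p)^Q$. Dates grow by a factor at least $e^{\Delta/C}$ from one site to the next. Apply lemma \ref{Needle}(b) to $f=h_Q-h_q$ and the site picked in group $q+1$. It shows that, given the picks, this sampling law is within $CQ\sqrt{\log J}\,e^{-\Delta/C}=o(1)$ of the law of $\nu_Q$ observations under $h_Q$. Some choice of the picks does at least as well as the average.
\end{proof}

When we check the hypothesis of lemma \ref{Block}, the first $\nu_{q-1}$ observations are frozen and lemma \ref{Needle} is applied to the later ones. When we assemble the resulting blocks, we take $J_m$ so large that the probability in lemma \ref{Block} exceeds $1-2^{-m}$. Then, $\PP_{h^\infty}$-almost surely, some $E_q$ occurs in every block from some point on.

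\begin{proof}[Proof of the lower bound in theorem \ref{ThBench}]
Take $\rho_0=\rho$ and $c<c_1<1$. Use $Q=\lfloor J/\Delta\rfloor$ groups of one site each, with uniform signs, and let $E_q$ be the miss at site $q$. Let $g$ and $n$ be its bump and date. Under $h_{q-1}$, one of the events $\{\ha_n\le\alpha(h_{q-1})\}$ and $\{\ha_n\ge\alpha(h_{q-1})\}$ has probability at least $1/2$. By symmetry, assume it is the first. If the sign is positive, this event is a miss. Lemma \ref{Needle}(a), with $h'=h_{q-1}+g$, $\tau=-1$ and $N=1$, allows $p=J^{-c_1^2}/88$. Since $Qp\to\infty$, lemmas \ref{Block} and \ref{Glue} apply.
\end{proof}

\begin{proof}[Proof of theorem \ref{ThLow}(i)]
The case $\kappa=1$ is contained in theorem \ref{ThBench}. Let $\kappa<1$ and $\rho_0=\rho$, and fix $A\in\cA(\rho,\kappa)$. Choose $\kappa_1\in(\kappa,1)$ and $c_1$ with $c<c_1<1+\sqrt{1-\kappa_1}$. With $\tau=1/(1+\sqrt{1-\kappa_1})$, we have
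\begin{equation}\label{split}
\tau^2c_1^2<1,\qquad(1-\tau)^2c_1^2<1-\kappa_1 .
\end{equation}

\emph{Step 1: the block.} Put $N=\lfloor J^{\kappa_1}\rfloor$. Divide the locations $J+\Delta,J+2\Delta,\dots$ in $[J,2J]$ into $Q=J^{1-\kappa_1-o(1)}$ runs of $4N$ consecutive locations, discarding any remainder. In each run, call the second quarter \emph{early} and the last quarter \emph{late}. The $2N$ corresponding sites form a group. We pick one of them uniformly, with a positive sign.

An \emph{alarm} at an early site $i$ of group $q$ is the event
\[
F_i=\{|\ha_{n_i}-\alpha(h_{q-1})|>\eta a_i\}.
\]
If $i$ is picked, $F_i^c$ implies a miss. If a late site is picked, we call the alarm \emph{false}. Let $E_q$ be the event that group $q$ has a miss at the picked site or a false alarm. There are two cases.

Case 1: $\PP_{h_{q-1}+\tau g_i}(F_i)\ge1/2$ for at least $N/2$ early sites. By lemma \ref{Needle}(a), some alarm occurs with $\PP_{h_{q-1}}$-probability at least $\min\{1,NJ^{-\tau^2c_1^2}\}/88$. By lemma \ref{Needle}(b), adding a late bump changes this probability by $o(J^{-1})$. A late site is picked with probability $1/2$.

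Case 2: $\PP_{h_{q-1}+\tau g_i}(F_i^c)\ge1/2$ for at least $N/2$ early sites. For such a site, apply lemma \ref{Needle}(a) to this site alone, with $h'=h_{q-1}+g_i$ and with $\tau-1$ in place of $\tau$. It gives $\PP_{h_{q-1}+g_i}(F_i^c)\ge J^{-(1-\tau)^2c_1^2}/44$. Such a site is picked with probability at least $1/4$.

So we may take
\[
p=C^{-1}\min\big\{J^{\kappa_1-\tau^2c_1^2},\ J^{-(1-\tau)^2c_1^2}\big\},
\]
and $Qp\to\infty$ by (\ref{split}). Assembling the blocks gives a hazard $h^\infty$ under which, almost surely, there are infinitely many misses or infinitely many false alarms.

\emph{Step 2: a second envelope.} In each run whose pick is late, choose a $C^1$ function $\omega$ with values in $[0,1]$ and $|\omega'|\le C/(N\Delta)$ as follows. It vanishes outside the interval from the first location of the run to the first late location, and it equals $1$ within distance $\Delta$ of every early location. Put $A_1=AJ^{-\omega}$ on these runs, where $J$ is the scale of the run, and $A_1=A$ elsewhere. Then
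\[
(\log A_1)'(s)-(\log A)'(s)=O(s^{-\kappa_1}),
\]
so $A_1\in\cA(\rho,\kappa)$. Also $A_1=A$ at every picked site. By lemma \ref{Glue}, $h^\infty$ satisfies B with both $A$ and $A_1$.

Let $(t,a)$ be an early site of such a run, with date $n$, and put $u=(\log J)/(4\rho)$. For large $J$ and $s\in[t-u-1,t-u]$, we have $A_1(s)\le CaJ^{-1/2}$ and $H_{h^\infty}(s)\ge H_{h^\infty}(t)e^{\lambda_0u/2}$. For each fixed $\epsilon>0$, it follows that
\[
\frac n{\log\log n}\int(\epsilon a-A_1)_+^2H_{h^\infty}\to\infty .
\]
Thus $r_n(A_1)=o(a)$. All bumps from this group onwards lie at least $\Delta$ beyond $t$, so $\alpha(h^\infty)-\alpha(h_{q-1})=o(a)$. A false alarm is therefore an error of size at least $(\eta-o(1))a$, which is of larger order than $r_n(A_1)$.

Since the estimator is rate-adaptive, there are almost surely only finitely many false alarms. So there are infinitely many misses, and lemma \ref{Glue} applies to $A$.
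\end{proof}

In the last two proofs, each block is a single positive bump. For a base $h$ and a site $(t,a)$ with date $n$, put $F=\{|\ha_n-\alpha(h)|>\eta a\}$. If the site is used, $F^c$ implies a miss.

\begin{proof}[Proof of theorem \ref{ThLow}(ii)]
Take $c<c_1<\sqrt2$ and $\rho_0$ in the given interval. Take $\zeta$ so small that this interval contains $I_0=[\rho_0-\zeta,\rho_0+\zeta]$. Suppose that $h=h^{(m-1)}$ and a closed interval $I_{m-1}\subset I_0$ of positive length have been chosen. Consider the sites $(t,e^{-\varrho t})$, with $t$ in a grid of step $\Delta$ in $[J,2J]$ and $\varrho$ in a grid of step $\Delta/J$ in $I_{m-1}$. There are $J^{2-o(1)}$ of them, and they are separated as in lemma \ref{Needle}.

The base $h$ satisfies B with envelope $e^{-\rho s}$. So under $\PP_h$ the error is almost surely at most $n^{-\rho/(\lambda+2\rho)+o(1)}$. At our sites, uniformly, $a=n^{-\varrho/(\lambda+2\varrho)+o(1)}$ with $\varrho\le\rho_0+\zeta<\rho$. Hence $\PP_h(\bigcup F_i)\to0$.

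By lemma \ref{Needle}(a) with $\tau=1$, for large $J$ some site has $\PP_{h+g_i}(F_i)<1/2$. Use its bump as the $m$th block. Let $I_m\subset I_{m-1}$ be a closed interval of positive length at most $J^{-2}$ that contains its $\varrho$. For $\rho'\in\bigcap I_m$, we have $ae^{\rho't}\to1$ along the sites used. The $m$th miss has $\PP_{h^\infty}$-probability at least $1/2-2^{-m}$. So infinitely many misses occur with probability at least $1/2$, and lemma \ref{Glue} applies.
\end{proof}

\begin{proof}[Proof of theorem \ref{ThLp}]
Let $c$ be the constant, and take $c_1=c+1$ and $\rho_0=\rho$. Suppose that every base had sites $(t,e^{-\rho t})$ with $t$ arbitrarily large and $\PP_{h+g}(F)<1/2$. Assembling them as in the previous proof would contradict lemma \ref{Glue}. So some base $h$ has $\PP_{h+g}(F)\ge1/2$ for all large $t$. Lemma \ref{Needle}(a), with $N=1$ and $J=t$, gives
\[
\EE_h|\ha_n-\alpha(h)|\ge\eta e^{-\rho t}t^{-c_1^2}/44=n^{-\rho/(\lambda+2\rho)-o(1)} .
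\]
By continuity in $t$, every large integer $n$ is the date of such a site.
\end{proof}

\section{Numerical examples}\label{Examples}
Suppose $A(s)=C_0e^{-\rho s}$ and $H(s)\sim C_1e^{-\lambda s}$. Since $m_2=2\rho^2/(\lambda(\lambda+\rho)(\lambda+2\rho))$, equation (\ref{rate}) gives
\[
r_{n/c^2}\sim C_0^{\lambda/(\lambda+2\rho)}\left(\frac{c^2\,\alpha\lambda(\lambda+\rho)(\lambda+2\rho)}{\rho^2C_1}\cdot\frac{\log\log n}n\right)^{\rho/(\lambda+2\rho)} .
\]
Censoring changes the rate through $\lambda$, but it does not change the price $c^2$.

Table \ref{Prices} lists some prices. Powers of $\log x$ are $1$-slow. For $0<\kappa<1$, the functions $\exp(\pm\log^{1-\kappa}(ex))$ and $\exp(\sin\log^{1-\kappa}(ex))$ are $\kappa$-slow. The prices are limits on an iterated logarithm scale, and we make no claim about the finite sample performance of definition \ref{Est}.

\begin{table}[ht]
\centering
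\caption{The optimal loss $c^2$ in sample size}\label{Prices}
\begin{tabular}{lccccccc}
\hline\hline
$\kappa$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $2\sqrt2-2$ & $0.9$ & $1$\\ \hline
$\rho$ known & 4 & 3.48 & 2.91 & 2.25 & 2 & 1.73 & 1\\
$\rho$ unknown & 4 & 3.48 & 2.91 & 2.25 & 2 & 2 & 2\\
\hline\hline
\end{tabular}
\end{table}

Next, take the estimator for unknown $\rho$ and any $\epsilon>0$. Theorem \ref{ThLp} with a small $\rho$ gives a law with an exact Pareto tail whose $L_1$ error is eventually at least $n^{-\epsilon}$. For the same law, theorem \ref{ThUp} with large $\rho$ shows that the error is almost surely at most $n^{-1/2+o(1)}$.

Finally, return to the setting of \cite{ZLPP}, where $L_X$ and $L_Y$ are only $\kappa$-slow with $\kappa>0$. Their log gamma laws have $\kappa=1$. Lemma \ref{Conc} and (\ref{crude}) still hold. The cell $j=\lceil k/(2\lambda)\rceil$ has $\hs_{k,j}=n_k^{-1/4+o(1)}$, and all active cells $i\ge j$ have bias $O(\log^{-\kappa}n_k)$. Lemma \ref{Sweep} gives $\widetilde\alpha_k-\alpha=O(\log^{-\kappa}n_k)$ almost surely. So the pilot attains their $L_p$ rate along almost every sample path, without their lower bound on the tail indices.

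\section{Conclusion}\label{Conclusion}
We have determined the best almost sure error for the tail index under random censoring, when the departure from the Pareto law is bounded by an unknown regularly varying function. The exponent $\kappa$ of its slowly varying factor fixes the loss in sample size at $(1+\sqrt{1-\kappa})^2$, or at the larger of this and $2$ when the index $\rho$ is unknown as well. Every rate-adaptive estimator suffers the first loss on each individual envelope. An estimator that starts from the thresholds at which it has recently detected bias attains both bounds.

\begin{thebibliography}{99}
\bibitem{Hill} B. M. Hill. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3 (1975), 1163--1174.
\bibitem{DHM88} P. Deheuvels, E. Haeusler and D. M. Mason. Almost sure convergence of the Hill estimator. \emph{Math. Proc. Cambridge Philos. Soc.} 104 (1988), 371--381.
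\bibitem{DHM90} P. Deheuvels, E. Haeusler and D. M. Mason. Laws of the iterated logarithm for sums of extreme values in the domain of attraction of a Gumbel law. \emph{Bull. Sci. Math.} 114 (1990), 61--95.
\bibitem{HW} P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12 (1984), 1079--1084.
\bibitem{Drees98} H. Drees. Optimal rates of convergence for estimates of the extreme value index. \emph{Ann. Statist.} 26 (1998), 434--448.
\bibitem{Drees01} H. Drees. Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29 (2001), 266--294.
\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{DK} H. Drees and E. Kaufmann. Selecting the optimal sample fraction in univariate extreme value estimation. \emph{Stochastic Process. Appl.} 75 (1998), 149--172.
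\bibitem{GS} I. Grama and V. Spokoiny. Statistics of extremes by oracle estimation. \emph{Ann. Statist.} 36 (2008), 1619--1648.
\bibitem{LST} J. Lederer, A. Sabourin and M. Taheri. Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.
\bibitem{CK} A. Carpentier and A. K. H. Kim. Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25 (2015), 1133--1144.
\bibitem{BT} S. Boucheron and M. Thomas. Tail index estimation, concentration and adaptivity. \emph{Electron. J. Stat.} 9 (2015), 2751--2792.
\bibitem{BGDF} J. Beirlant, A. Guillou, G. Dierckx and A. Fils-Villetard. Estimation of the extreme value index and extreme quantiles under random censoring. \emph{Extremes} 10 (2007), 151--174.
\bibitem{EFG} J. H. J. Einmahl, A. Fils-Villetard and A. Guillou. Statistics of extremes under random censoring. \emph{Bernoulli} 14 (2008), 207--227.
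\bibitem{BR} M. Bladt and I. Rodionov. Censored extreme value estimation. arXiv:2312.10499.
\bibitem{ZLPP} Y. Zhang, J. Liu, Z. Pan and D. N. Politis. $L_p$ and almost sure convergence of estimation on heavy tail index under random censoring. arXiv:1808.08320.
\bibitem{CDM} S. Cs\"org\H{o}, P. Deheuvels and D. M. Mason. Kernel estimates of the tail index of a distribution. \emph{Ann. Statist.} 13 (1985), 1050--1077.
\bibitem{Donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22 (1994), 238--270.
\bibitem{GN} A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6 (1997), 135--170.
\bibitem{Farrell} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35 (1964), 36--72.
\bibitem{DH} J. Duchi and S. Haque. An information-theoretic lower bound in time-uniform estimation. \emph{Conference on Learning Theory} (2024). arXiv:2402.08794.
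\bibitem{BLZ} L. D. Brown, M. G. Low and L. H. Zhao. Superefficiency in nonparametric function estimation. \emph{Ann. Statist.} 25 (1997), 2607--2625.
\bibitem{GJWY} C. R. Genovese, J. Jin, L. Wasserman and Z. Yao. A comparison of the lasso and marginal regression. \emph{J. Mach. Learn. Res.} 13 (2012), 2107--2143.
\bibitem{BL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24 (1996), 2524--2535.
\end{thebibliography}
\end{document}
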